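\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newproof{pf}{Proof}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{How fast may the safeguard of multipoint secant\\ and interpolation methods tend to zero?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multipoint secant and interpolation methods keep a normalized volume of their secant directions above a fixed threshold. Under this safeguard, Burdakov and Kamandi proved global and superlinear convergence with the Li--Fukushima line search. We let the threshold $\tau_k$ depend on the iteration and find, up to a logarithmic factor, how fast it may decay for these classes of methods in dimension $n\ge4$. We assume a bounded level set, a Lipschitz and nonsingular Jacobian, and updates that are nonsingular without relaxation. If $\tau_k$ is nonincreasing and $\sum\tau_k^2=\infty$, the iterates converge to a solution. If $\tau_k\ge c/\sqrt{k+1}$, they converge superlinearly. If $\tau_k=O(k^{-1/2}(\ln k)^{-2})$, the line search tolerances are of order $k^{-2}$, and $n\ge4$, then there are a problem and an admissible choice of secant equations for which the residual stays away from zero. The example starts from the exact Jacobian and uses at most three secant equations at a time. With at most two, global convergence needs no safeguard beyond linear independence.
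\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intr}

Let $F:\R^n\to\R^n$ be continuously differentiable. We study iterations for the system $F(x)=0$ of the form
\begin{equation}\label{iter}
x_{k+1}=x_k+\lambda_kp_k,\qquad B_kp_k=-F_k,
\end{equation}
where $F_k=F(x_k)$ and $B_k$ approximates $F_k'=F'(x_k)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

Broyden's method \cite{b-65} fits $B_k$ to the latest step. Multipoint secant methods \cite{w-59,gs-78,b-83} and interpolation methods \cite{b-97,bk-17} fit it to several steps or points. Nearly dependent data can make this fit arbitrarily poor \cite[Chapter~11]{or-70}. The stable versions therefore discard data until a normalized volume is at least a constant $\sigma>0$.

Griewank \cite{g-86} and Li and Fukushima \cite{lf-00} globalized Broyden's method by derivative-free line searches. Burdakov and Kamandi \cite[Theorem~6]{bk-17} extended the result of \cite{lf-00} to the multipoint secant and interpolation classes. Their theorem allows any selection of data that respects the fixed threshold $\sigma$. The advantage of these methods lies in the information they retain, so it is natural to ask how far the threshold can be lowered.

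Vanishing thresholds have been studied locally. Jankowska \cite{j-79} lets the determinant in the secant method decay like a power of the distance between the points. Chupin, Dupuy, Legendre and S\'er\'e \cite{cdls-21} tie the restart threshold of Anderson--Pulay acceleration to the residual. For a different family, derivative-free trust-region methods, Scheinberg and Toint \cite{st-10} showed that the geometry of the points cannot be ignored altogether, and that unsuccessful steps can improve it. We know of no earlier result that identifies an admissible decay rate for the global convergence of the methods in \cite{bk-17}.

We replace $\sigma$ by a sequence $\tau_k$. We use the assumptions of \cite{bk-17} on $F$ and consider runs whose updates are nonsingular without relaxation. Our results are the following.
\begin{itemize}
\item If $\tau_k$ is nonincreasing and $\sum\tau_k^2=\infty$, every such run converges to a solution. This covers $\tau_k$ of order $k^{-1/2}(\ln k)^{-1/2}$. The convergence is superlinear if $\tau_k\ge c/\sqrt{k+1}$.
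\item If $\tau_k=O(k^{-1/2}(\ln k)^{-2})$ and $n\ge4$, both classes contain a run that does not converge. Here the line search tolerances are of order $k^{-2}$, as in the experiments of \cite{bk-17}. The selection of data is part of the construction and involves at most three secant equations at a time.
\item With at most two secant equations, and hence whenever $n\le2$, global convergence holds for arbitrary positive thresholds.
\end{itemize}
Thus, for $\tau_k=\sigma(k+1)^{-\gamma}$ and $n\ge4$, the convergence theorem for the two classes survives exactly when $\gamma\le1/2$.

The positive results refine the Frobenius norm argument of \cite{g-86,lf-00,bk-17}. The counterexample follows the established practice of prescribing the iterates first and interpolating afterwards \cite{d-02,m-14}. In particular, a spiral approaching a circle, combined with disjointly supported corrections, is used for the DFP method in \cite{lwwyz-26}. The mechanism that keeps our iterates on their spiral is specific to multipoint updates.

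Sections~\ref{sec:QN} and \ref{sec:LS} define the updates and the algorithm. Section~\ref{sec:conv} proves the convergence results, and Section~\ref{sec:ex} constructs the counterexample. Section~\ref{sec:concl} lists the questions that remain.

\section{Quasi-Newton updates with a variable safeguard}
\label{sec:QN}

Put $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. For nonzero vectors $v_i$, let $\vol\{v_i\}=\det(V^TV)^{1/2}$, where $V$ has the columns $v_i/\|v_i\|$. Let thresholds $\tau_k\in(0,1)$ be given.

A \emph{multipoint secant method} starts with $T_0=\emptyset$ and chooses any sets with
$$
k\in T_{k+1}\subseteq(T_k\cup\{k\})\setminus\{k-n\},\qquad
\vol\{s_i\}_{i\in T_{k+1}}\ge\tau_k .
$$
Let $W_k$ be the span of these steps, and $W_k^-$ the span of those with $i\ne k$.

An \emph{interpolation method} starts with $I_0=\{0\}$ and chooses any sets with
$$
\{k,k+1\}\subseteq I_{k+1}\subseteq(I_k\cup\{k+1\})\setminus\{k-n\}
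$$
such that some $|I_{k+1}|-1$ differences of the points $\{x_i\}_{i\in I_{k+1}}$ have volume at least $\tau_k$. Let $W_k$ be the span of all differences of these points, and $W_k^-$ the span of those not involving $x_{k+1}$.

In both cases, $c_k$ is the component of $s_k$ orthogonal to $W_k^-$, and
\begin{equation}\label{update}
B_{k+1}=B_k+(y_k-B_ks_k)g_k^T,\qquad g_k=c_k/\|c_k\|^2 .
\end{equation}
We have $g_k^Ts_k=1$ and $g_k\perp W_k^-$. By induction, $B_{k+1}$ maps each selected difference of points to the corresponding difference of values of $F$. We call $m_k=\dim W_k\le n$ the \emph{number of secant equations}. The choice $m_k=1$ gives Broyden's update. Constant thresholds give Algorithms~3 and 4 of \cite{bk-17}.

\section{The algorithm with Li--Fukushima line search}
\label{sec:LS}

Fix $\sigma_1,\sigma_2>0$, $\beta,\rho\in(0,1)$, and tolerances $\eta_k>0$ with $\eta=\sum\eta_k<\infty$.

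\medskip\noindent
\textbf{Algorithm 1.} Given $x_0$ and a nonsingular $B_0$, repeat the following steps for $k=0,1,\ldots$ while $F_k\neq0$.
\begin{enumerate}
\item Solve $B_kp_k=-F_k$.
\item If $\|F(x_k+p_k)\|\le\rho\|F_k\|-\sigma_2\|p_k\|^2$, take $\lambda_k=1$. Otherwise take the largest $\lambda_k\in\{1,\beta,\beta^2,\ldots\}$ with
\begin{equation}\label{ls}
\|F(x_k+\lambda_kp_k)\|\le(1+\eta_k)\|F_k\|-\sigma_1\|\lambda_kp_k\|^2 .
\end{equation}
\item Compute $x_{k+1}$ by \eqref{iter}, select $T_{k+1}$ or $I_{k+1}$, and apply \eqref{update}.
\end{enumerate}

In \cite{bk-17}, the correction in \eqref{update} is multiplied by a relaxation factor if $B_{k+1}$ would otherwise be singular. This never happened in the experiments reported there, and it would destroy the secant equations. We do not consider it. Throughout, a \emph{run} is an infinite sequence generated by Algorithm~1 in which every $B_k$ is nonsingular.

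\section{Convergence analysis}
\label{sec:conv}

We use the assumptions of \cite{bk-17}.
\begin{description}
\item[A1.] The set $\Omega=\{x:\|F(x)\|\le e^\eta\|F_0\|\}$ is bounded.
\item[A2.] $F'$ has a Lipschitz constant $L$ on the convex hull of $\Omega$.
\item[A3.] $F'$ is nonsingular on $\Omega$.
\end{description}
Every iteration satisfies
$\|F_{k+1}\|\le(1+\eta_k)\|F_k\|-\min\{\sigma_1,\sigma_2\}\|s_k\|^2$.
As in \cite{lf-00}, it follows that $x_k\in\Omega$ and $\sum\|s_k\|^2<\infty$. Put $D_k=\sum_{i=k-n+1}^k\|s_i\|$, omitting negative indices. The Cauchy--Schwarz inequality gives
\begin{equation}\label{sums}
\sum_{k}D_k^2<\infty,\qquad \sum_{i<k}\|s_i\|=o(\sqrt k).
\end{equation}

Let $\kappa=\max_\Omega\|F'(x)^{-1}\|$ and $\zeta_k=\|(B_k-F'_k)s_k\|/\|s_k\|$. We call iteration $k$ \emph{good} if $\zeta_k\le1/(3\kappa)$.

\begin{lem}\label{good}
Let A1--A3 hold. Every sufficiently late good iteration has $\lambda_k=1$ and $\|F_{k+1}\|\le\frac34\|F_k\|$. A run with infinitely many good iterations converges to a zero of $F$.
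\end{lem}
\begin{pf}
At a good iteration, $\|F_k+F_k'p_k\|\le\|p_k\|/(3\kappa)$. Hence
\begin{equation}\label{pbound}
\|p_k\|\le\tfrac32\kappa\|F_k\|,\qquad\|F_k+F'_kp_k\|\le\tfrac12\|F_k\|.
\end{equation}
The Jacobian is uniformly continuous near $\Omega$. So there is $\ell>0$, independent of $k$, such that $0<\lambda\le1$ and $\|\lambda p_k\|\le\ell$ imply
$$
\|F(x_k+\lambda p_k)\|+\sigma_1\|\lambda p_k\|^2
\le\Big(1-\frac\lambda2\Big)\|F_k\|+\frac{\|\lambda p_k\|}{6\kappa}
\le\Big(1-\frac\lambda4\Big)\|F_k\|.
$$
Eventually $\|s_k\|\le\beta\ell$. Then $\lambda_k<1$ is impossible, since $\lambda_k/\beta$ would have satisfied \eqref{ls}. This proves the first claim.

If infinitely many iterations are good, then $F_k\to0$, because $\prod(1+\eta_k)<\infty$. By A1 and A3, $F$ has finitely many zeros. Since $s_k\to0$, the run converges to one of them.
\qed\end{pf}

The next lemma shows that the error caused by poor geometry enters the squared Frobenius norm only through its own square. This is what allows the threshold to vanish.

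\begin{lem}\label{onestep}
Let A2 hold, and put $\omega_k=2\sqrt nLD_k/\tau_k$. For every matrix $J$,
$$
\|B_{k+1}-J\|_F^2\le\|B_k-J\|_F^2-\frac{\|(B_k-J)s_k\|^2}{\|s_k\|^2}
+2\big(\omega_k+\|J-F'_k\|\big)^2 .
$$
\end{lem}
\begin{pf}
Let the columns of $V$ be the $m=m_k$ normalized differences whose volume is at least $\tau_k$. The trace of $V^TV$ is $m$. For $m>1$, the product of any $m-1$ of its eigenvalues is therefore at most $(m/(m-1))^{m-1}<4$. So the smallest singular value of $V$ is at least $\tau_k/2$, which is also true for $m=1$.

All points involved lie within $D_k$ of $x_k$. Thus each column of $(B_{k+1}-F'_k)V$ has norm at most $LD_k$. It follows that the restriction of $B_{k+1}-J$ to $W_k$ has norm at most $\omega=\omega_k+\|J-F_k'\|$.

Write $q=c_k/\|c_k\|$ and $s_k/\|s_k\|=\delta q+w$, where $w\in W_k^-$ and $\delta^2+\|w\|^2=1$. The matrices $B_k$ and $B_{k+1}$ agree on $q^\perp$, so
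\begin{equation}\label{pyth}
\|B_{k+1}-J\|_F^2=\|B_k-J\|_F^2-\|(B_k-J)q\|^2+\|(B_{k+1}-J)q\|^2 .
\end{equation}
The last term is at most $\omega^2$. Moreover,
$$
\frac{\|(B_k-J)s_k\|^2}{\|s_k\|^2}\le\big(\delta\|(B_k-J)q\|+\omega\|w\|\big)^2\le\|(B_k-J)q\|^2+\omega^2 .
$$
Substituting these bounds into \eqref{pyth} proves the lemma.
\qed\end{pf}

\begin{lem}\label{seq}
Let nonnegative numbers satisfy $a_{i+1}\le(a_i^2-u_i+v_i)^{1/2}+b_i$ for $l\le i<k$, with nonnegative radicands. Then, with all sums over $l\le i<k$,
$$
\Big(\sum u_i\Big)^{1/2}\le\Big(a_l^2+\sum v_i\Big)^{1/2}+\sum b_i .
$$
\end{lem}
\begin{pf}
Put $S_r=(a_r^2+\sum_{l\le i<r}u_i+\sum_{r\le i<k}v_i)^{1/2}$. The triangle inequality in $\R^2$ gives $S_{r+1}\le S_r+b_r$. Sum over $r$.
\qed\end{pf}

\begin{thm}\label{thm:conv}
Let A1--A3 hold, and consider a run of a multipoint secant or interpolation method.
\begin{enumerate}
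\item[(a)] If $\tau_k$ is nonincreasing and $\sum\tau_k^2=\infty$, the run converges to a zero of $F$.
\item[(b)] If $\tau_k\ge c/\sqrt{k+1}$ for some $c>0$, the run converges Q-superlinearly to a zero of $F$.
\item[(c)] If $m_k\le2$ for all $k$, the run converges to a zero of $F$, whatever the thresholds are.
\end{enumerate}
\end{thm}
\begin{pf}
Put $a_k=\|B_k-F_k'\|_F$ and $b_k=\sqrt nL\|s_k\|$. Then $a_{k+1}\le\|B_{k+1}-F_k'\|_F+b_k$.

(a) Suppose that only finitely many iterations are good. Lemma~\ref{onestep} with $J=F_k'$, Lemma~\ref{seq} and \eqref{sums} give
$$
\Big(\sum_{i<k}\zeta_i^2\Big)^{1/2}\le\Big(a_0^2+2\sum_{i<k}\omega_i^2\Big)^{1/2}+o(\sqrt k).
$$
Hence there are $c_1,c_2>0$ with $\sum_{i<k}(\omega_i^2-c_1)\ge-c_2$ for all $k$. Since $\tau_i^2$ is nonincreasing, summation by parts yields
$$
4nL^2\sum_{i<k}D_i^2=\sum_{i<k}\tau_i^2\omega_i^2\ge c_1\sum_{i<k}\tau_i^2-c_2\tau_0^2 .
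$$
The right-hand side is unbounded, contrary to \eqref{sums}. Now apply Lemma~\ref{good}.

(b) Lowering the thresholds keeps the run admissible, so we may assume $\tau_k=c/\sqrt{k+1}$. By (a), $x_k$ tends to a zero $x_*$. Summing Lemma~\ref{onestep} with $J=F'(x_*)$ gives
\begin{equation}\label{fixedref}
\sum_{i<k}\zeta_i^2=O\Big(1+\sum_{i<k}\big(\omega_i^2+\|x_i-x_*\|^2\big)\Big).
\end{equation}
By \eqref{sums}, $\sum\omega_i^2/(i+1)<\infty$. Kronecker's lemma then shows that the right-hand side of \eqref{fixedref} is $o(k)$. So all but $o(k)$ of the first $k$ iterations are good, and $\|F_k\|\le(3/4)^{k-o(k)}$ by Lemma~\ref{good}.

Since $F'(x_*)$ is nonsingular, $\|x_k-x_*\|$ and $\omega_k$ are bounded by decreasing geometric sequences. Now \eqref{fixedref} gives $\zeta_k\to0$. Thus eventually $\lambda_k=1$, and by \eqref{pbound},
$$
\|F_{k+1}\|\le(\zeta_k+L\|s_k\|)\|s_k\|=o(\|F_k\|).
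$$
This is equivalent to Q-superlinear convergence.

(c) Suppose again that only finitely many iterations are good, and take $q,\delta,w$ from the proof of Lemma~\ref{onestep}. The space $W_k^-$ is spanned by at most one difference of points. Hence $B_k-F_k'$ and $B_{k+1}-F_k'$ both map $w$ to a vector of norm at most $LD_k$. Also, $\|(B_{k+1}-F'_k)s_k\|\le LD_k\|s_k\|$. Therefore
$$
\delta\|(B_k-F_k')q\|\ge\zeta_k-LD_k,\qquad\delta\|(B_{k+1}-F'_k)q\|\le2LD_k .
$$
Since $\delta\le1$ and $D_k\to0$, identity \eqref{pyth} gives
$\|B_{k+1}-F_k'\|_F^2\le a_k^2-(4\kappa)^{-2}$ for all $k\ge l$, with $l$ large. Lemma~\ref{seq} and \eqref{sums} then yield $\sqrt{k-l}/(4\kappa)\le a_l+o(\sqrt k)$, a contradiction.
\qed\end{pf}

Part (c) covers Wolfe's sequential secant method \cite{w-59} in the plane, whenever its matrices are defined and nonsingular. It is a self-correction effect in the spirit of \cite{st-10}. At a late iteration that is not good, a small angle between the two secant directions removes more error than it creates. With three directions this need not be so.

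\section{A run that does not converge}
\label{sec:ex}

In this section, $\sigma_1,\sigma_2,\beta,\rho$ are arbitrary, and
\begin{equation}\label{hyp}
\eta_k\asymp(k+1)^{-2},\qquad \tau_k=O\big(k^{-1/2}(\ln k)^{-2}\big).
\end{equation}
Here $a\asymp b$ means that $a/b$ lies between two positive constants.

We work in $\R^4$. The iterates will circle close to a plane. Transversally to this plane, $B_k$ has entries slightly larger than $\sqrt k$, so that very small transversal displacements determine the search direction. These entries allow cycles of one nearly tangential step and two short ascent steps to continue until the iteration count has doubled. One ill-conditioned update with three secant equations then enlarges the entries for the next stage.

\paragraph{Notation}
The run consists of an initial segment $k<k_0=2^{j_0}$, constructed last, and of \emph{stages} $j=j_0,j_0+1,\ldots$, where $j_0$ is large. For stage $j$, put
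$$
K=2^j,\qquad\eps=j^{-9/8},\qquad E=\sqrt K\,j^{3/4},
$$
and let $h$ be the power of $\beta$ in $(\beta/E,1/E]$. We attach the index $j$ when it is needed. The constants in $O(\cdot)$ and $\asymp$, and the constants $c>0$, do not depend on $j_0$, $j$ or $k$. The symbol $o(\cdot)$ refers to $j_0\to\infty$, uniformly in $j\ge j_0$ and $k$. For $K\le k\le3K$ and every fixed $r$,
\begin{equation}\label{scales}
\begin{gathered}
\sum_{j\ge j_0}\eps_j=o(1),\qquad Kh^2=o(\eps),\qquad h=o(\eps^r),\\
\eta_k=o(h^2),\qquad\tau_k=o(\eps h).
\end{gathered}
\end{equation}

Each stage has its own Cartesian coordinates $x=(X,z)\in\R^2\times\R^2$. Let $\Phi(X)$ be the vector $X$ rotated counterclockwise through the angle $2\|X\|^2$. Then $\Phi$ is a smooth diffeomorphism of $\R^2$ that preserves norms and orientation. For $X\ne0$, let $U(X)$ be the orthogonal matrix whose columns are the counterclockwise unit tangent at $X$ and $-X/\|X\|$. Differentiation shows that, for $\|X\|=1+o(1)$,
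\begin{equation}\label{newton}
-U(X)^T\Phi'(X)^{-1}\Phi(X)=f+o(1),\qquad f=(4,1).
\end{equation}

We shall prescribe points $x_k$, step lengths $\lambda_k$ and numbers $m_k$. We always take $T_{k+1}=\{k-m_k+1,\ldots,k\}$, or $I_{k+1}=T_{k+1}\cup\{k+1\}$. Both choices give the same vector $g_k$. Call a sequence $(\varphi_k,b_k)\in\R\times\R^4$, $k\ge k_0$, a \emph{row} if
\begin{equation}\label{row}
b_k^Ts_k=-\lambda_k\varphi_k,\qquad
b_{k+1}=b_k+\big(\varphi_{k+1}-(1-\lambda_k)\varphi_k\big)g_k .
\end{equation}
These are equations \eqref{iter} and \eqref{update} for one component of $F_k$ and the corresponding row of $B_k$. They imply
\begin{equation}\label{rowsec}
b_{k+1}^Ts_k=\varphi_{k+1}-\varphi_k .
\end{equation}
We construct two rows together with the points, then two further rows, and finally $F$.

\paragraph{A planar identity}
Let $v_1,v_2,v_3\in\R^2$, with consecutive vectors linearly independent. Put $\gamma_1=v_1/\|v_1\|^2$. For $i=2,3$, define $\gamma_i$ by $\gamma_i^Tv_i=1$ and $\gamma_i^Tv_{i-1}=0$. Our reference vectors are
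$$
\begin{array}{lll}
\bar v_1=(\frac12,0),&\bar v_2=(-\frac23,-\frac13),&\bar v_3=(-3,-1),\\[3pt]
\bar\gamma_1=(2,0),&\bar\gamma_2=(0,-3),&\bar\gamma_3=(-1,2).
\end{array}
$$
Put $\bar M=(f-\bar v_1)\bar\gamma_1^T$.

\begin{lem}\label{planar}
Let $v_1=\bar v_1$. For every matrix $M$ near $\bar M$, there are $v_2(M)$ and $v_3(M)$ such that
$$
(v_2-f)\gamma_2^T+(v_3-f)\gamma_3^T=M .
$$
They depend continuously on $M$ and equal $\bar v_2$ and $\bar v_3$ at $\bar M$.
\end{lem}
\begin{pf}
Take
$$
v_2=(I-M)^{-1}f,\qquad v_3=f+tMv_1,\qquad t=\frac{\det(v_2,f)}{\det(v_2,v_1-Mv_1)} .
$$
At $\bar M$ we have $\det(I-M)=-6$, the denominator of $t$ is $-1/3$, and $t=-2$. This gives $\bar v_2$ and $\bar v_3$. The definition of $t$ implies $\det(v_2,v_3)=t\det(v_2,v_1)$, that is, $\gamma_3^Tv_1=1/t$. Hence the two sides of the identity agree on $v_1$ and on $v_2$.
\qed\end{pf}

\paragraph{The iterates and the first two rows}
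Denote the values of the first two rows by $G_k\in\R^2$. Denote their matrix by $N_k=[A_k\ \ C_k]$, where the $2\times2$ blocks act on $X$ and $z$. Except at one index in each stage, we put $G_k=\Phi(X_k)$. The matrix $N_{k+1}$ is always defined by \eqref{row}. A \emph{regular step} with planar vector $v$ is
\begin{equation}\label{regular}
s_k=\lambda_k\big(v,\,-C_k^{-1}(G_k+A_kv)\big).
\end{equation}
It satisfies $N_ks_k=-\lambda_kG_k$.

Put $A^*(X)=\Phi'(X)U(X)f\bar\gamma_1^TU(X)^T$. At $k=k_0$, take $\|X\|=1$, $z=0$, $A=A^*(X)$ and $C=EI$. Each stage has three parts.

\emph{1. Cycles.} At the first index $k$ of a cycle, put $U=U(X_k)$, $H=U^T\Phi'(X_k)^{-1}$, and
$$
\hat A=HA_kU,\qquad u=h^{-1}HC_kz_k+f-\hat A\bar v_1,\qquad
M=\bar M+(f+u)\bar\gamma_1^T-\hat A .
$$
Make three regular steps with planar vectors $Uv_1$, $Uv_2$, $Uv_3$, using $1$, $2$ and $2$ secant equations, respectively. The first is the \emph{long} step. It has step length $h$ and
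$$
v_1=(\tfrac12,\psi h),\qquad\psi=(\tfrac18+\tfrac14\sigma_1)/\sqrt\beta .
$$

The other two are \emph{short} steps, with $v_i=v_i(M)$ adjusted as follows. For a short step with index $l$, let $t_*>0$ solve $\|X_l+t_*Uv_i\|=(1+\eta_l)\|X_l\|$, and let $\lambda_l$ be the power of $\beta$ in $(\beta t_*,t_*]$. Multiply $v_i$ by a factor $1+O(1/K)$, which divides $t_*$ by that factor, so that
\begin{equation}\label{margin}
(1+1/K)\beta t_*\le\lambda_l\le(1-1/K)t_* .
\end{equation}

Let $e=(1,0)$ for odd $j$ and $e=(0,1)$ for even $j$. Stop at the first index $m\ge2K$ at which a cycle ends and the angle between $\Phi(X_m)$ and $e$ is at most $h$.

\emph{2. Amplification.} Make three steps with step length $1$, using $1$, $2$ and $3$ secant equations. With $U=U(X_m)$, the first two are regular steps with planar vectors $U(0,\eps)$ and $U(\eps^3,\eps)$. The third is
\begin{equation}\label{third}
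s_{m+2}=s_m+\eps^{-2}(s_{m+1}-s_m)+(0,w),
\end{equation}
where $w=r/\|r\|^2$ and $r=E_{j+1}e-C_m^Te$. Its planar part is $U(\eps,\eps)$. The exceptional value is $G_{m+2}=\Phi(X_{m+2})+d$, where $d$ is chosen so that $N_{m+2}s_{m+2}=-G_{m+2}$.

\emph{3. Change of coordinates.} Put
$$
\Theta=C_{m+3}^{-1}\big(A^*(X_{m+3})-A_{m+3}\big),\qquad
Q=\exp\begin{pmatrix}0&-\Theta^T\\ \Theta&0\end{pmatrix}.
$$
The next stage starts at index $m+3$. Its coordinates are obtained from the present ones by $x\mapsto(X_{m+3},0)+Q^T(x-x_{m+3})$. In them, $N_{m+3}$ becomes $N_{m+3}Q$.

\begin{lem}\label{orbit}
For large $j_0$, the construction is well defined and has the following properties.
\begin{enumerate}
\item[(i)] Stage $j$ has at least $K/6$ cycles, and its indices lie in $[K,3K]$. Throughout, $\|X_k\|=1+o(1)$, $\|C_k\|=O(E)$ and $\|C_k^{-1}\|=O(h)$.
\item[(ii)] At step $i$ of a cycle, $A_k=O(1)$ and
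$$
s_k=\lambda_k\big(U\bar v_i+o(1),\,O(h)\big),\qquad
g_k=\lambda_k^{-1}\big(U\bar\gamma_i+o(1),\,O(h)\big).
$$
All points of a cycle have $z=O(h^2)$, and short steps have $\lambda_k\asymp K^{-2}$. A cycle increases the polar angle of $X$ by $(\frac12+o(1))h$ and decreases $\|X\|$ by an amount $\asymp h^2$.
\item[(iii)] In the amplification, $d=O(\eps^2)$, $z_k=O(h/\eps^2)$, and each step decreases $\|X\|$ by $(1+o(1))\eps$. The change of coordinates is a rigid motion within $O(h/\eps^3)$ of the identity.
\item[(iv)] The volume of the selected steps is $\asymp\eps^2$ for $k=m+1$, is $\asymp\eps h$ for $k=m+2$, and is at least $c$ otherwise.
\item[(v)] For all $k$, $\|g_k\|+\|N_k\|\le K^{O(1)}$ and $|g_k^Ts_{k+1}+\lambda_{k+1}|\ge K^{-O(1)}$.
\end{enumerate}
\end{lem}
\begin{pf}
Fix a small $\nu>0$. We argue by induction, with the following hypotheses at the start of each cycle:
\begin{equation}\label{inv}
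\|u\|\le\nu,\qquad\|\hat A-f\bar\gamma_1^T\|\le3\nu,\qquad
1-4\sum_{i=j_0}^j\eps_i\le\|X_k\|\le1,
\end{equation}
and $C_k$ is within $E/10$ of a diagonal matrix with entries in $\{E_{j-1},E_j\}$. These hold at $k_0$.

\emph{Cycles.} We have $\|M-\bar M\|\le5\nu$, so Lemma~\ref{planar} applies and each $v_i$ is close to $\bar v_i$. The short steps point outwards at an angle bounded away from the tangent. Hence $t_*\asymp K^{-2}$. By \eqref{inv}, $z_k=O(h^2)$.

By \eqref{regular}, the step with index $l$ in the cycle is $\lambda_l(Uv_i,O(h))$. Therefore $g_l=\lambda_l^{-1}(U\gamma_i+o(1),O(h))$. By \eqref{newton},
$$
H\big(G_{l+1}-(1-\lambda_l)G_l\big)=\lambda_l(v_i-f+o(1)).
$$
So the step changes $HAU$ by $(v_i-f)\gamma_i^T+o(1)$, and it changes $C$ by $O(h)$. The matrices $U$ and $H$ of consecutive cycles differ by $O(h)$. Marking the quantities of the next cycle by $+$, we get from Lemma~\ref{planar}
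$$
\hat A_+=\hat A-\bar M+M+o(1)=(f+u)\bar\gamma_1^T+o(1).
$$
The long step changes $h^{-1}HC_kz$ by $f-\hat A\bar v_1+o(1)$, and the short steps change it by $o(1)$. Hence $h^{-1}H_+C_+z_+=u+o(1)$, and
$$
u_+=u+f-\hat A_+\bar v_1+o(1)=o(1).
$$
All these errors are uniform under the induction hypotheses. Since $\|\bar\gamma_1\|=2$, the first two bounds in \eqref{inv} persist.

We show below that every stage starts with $u=o(1)$ and $\hat A=f\bar\gamma_1^T+o(1)$. The last two displays then give the same estimates at every cycle, so $v_i=\bar v_i+o(1)$. A cycle turns $X$ by $(\frac12+o(1))h$ and reduces $\|X\|$ by $(\psi-\frac18+o(1))h^2$. This proves (ii).

The vector $\Phi(X)$ also turns by $(\frac12+o(1))h$ per cycle. So $2K\le m\le2K+O(1/h)$, and $m+3\le3K$. Consequently every stage starts at an index in $[K,3K/2]$ and has at least $K/6$ cycles. Altogether the cycles change $C$ by $O(Kh)=o(E)$, and $\|X\|$ by $O(Kh^2)=o(\eps)$.

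\emph{Amplification.} For unit steps, \eqref{row} reads $N_{k+1}=N_k+G_{k+1}g_k^T$. The $z$-part of $s_m$ is $O(h)$, and $\|g_m\|=O(1/\eps)$. Hence $A_{m+1}=O(1/\eps)$, and the $z$-part of $s_{m+1}$ is $O(h)$ as well. It follows that
$$
c_{m+1}=\big(U(\eps^3,0),0\big)+O(h),\qquad\|g_{m+1}\|\asymp\eps^{-3}.
$$
Since $E_{j+1}\ge\sqrt2E$, we have $\|r\|\asymp E$ and $\|w\|\asymp h$.

Put $\Delta_i=\Phi(X_{m+i+1})-\Phi(X_{m+i})$ and $\mu=g_{m+1}^T(0,w)=o(1)$. The secant equations give $N_{m+2}s_m=\Delta_0$ and $N_{m+2}s_{m+1}=\Delta_1+d$. By \eqref{third}, the equation for $d$ is
$$
(\eps^{-2}+1+\mu)d=-\Delta_0-\eps^{-2}(\Delta_1-\Delta_0)-C_{m+1}w-(1+\mu)\Phi(X_{m+2}).
$$
Its right-hand side is $O(1)$, because $\Delta_1-\Delta_0=O(\eps^2)$. Thus $d=O(\eps^2)$.

The vector $c_{m+2}$ is the component of $(0,w)$ orthogonal to $s_m$ and $c_{m+1}$. Unit vectors in the span of these two vectors have $z$-parts $O(h/\eps^3)$. Therefore
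$$
\|c_{m+2}\|\asymp h,\qquad g_{m+2}=(0,r)+O(\eps^{-3}).
$$
The volumes in the amplification are the successive products of the ratios $\|c_k\|/\|s_k\|$, which are of order $1$, $\eps^2$ and $h/\eps$. Together with (ii), this proves (iv). Since $G_{m+3}=e+o(1)$, we also obtain
$$
A_{m+3}=O(\eps^{-3}),\qquad C_{m+3}=C_m+er^T+o(E).
$$

\emph{Change of coordinates.} We have $\Theta=O(h/\eps^3)$ and $E\|\Theta\|^2=o(1)$. Expanding $Q$ gives
$$
N_{m+3}Q=\big[A^*(X_{m+3})+o(1)\ \ \ C_{m+3}+o(1)\big].
$$
So the next stage starts with $z=0$, $\hat A=f\bar\gamma_1^T+o(1)$ and $u=o(1)$.

In total, the stage resets one row of $C$ to $E_{j+1}e^T+o(E)$ and changes the other by $o(E)$. Each row is reset in every second stage, so these errors do not accumulate. The stage reduces $\|X\|$ by $(3+o(1))\eps$. This closes the induction and proves (i) and (iii).

\emph{Proof of (v).} The upper bounds are contained in the estimates above. For consecutive steps within the cycles of one stage, with $\bar v_4=\bar v_1$,
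\begin{equation}\label{denom}
g_k^Ts_{k+1}+\lambda_{k+1}=\frac{\lambda_{k+1}}{\lambda_k}\big(\bar\gamma_i^T\bar v_{i+1}+o(1)\big).
\end{equation}
The three inner products are $-\frac43$, $3$ and $-\frac12$. For $k=m-1$, $m$ and $m+1$, the left-hand side is $1+o(1)$ times $2\eps/\lambda_{m-1}$, $2$ and $\eps^{-2}$, respectively.

For $k=m+2$, use the old coordinates and write $s_{m+3}=t_0s_m+t_2s_{m+2}+(0,w')$. Comparing planar parts gives $t_0=O(h/\eps)$ and $t_2=(\frac12+o(1))h/\eps$. The matrix $N_{m+3}$ maps $s_m$ and $s_{m+2}$ to vectors of size $O(\eps)$, and it maps $s_{m+3}$ to $-hG_{m+3}$. Hence $C_{m+3}w'=O(h)$ and $w'=O(h^2)$. Thus
$$
g_{m+2}^Ts_{m+3}+\lambda_{m+3}=t_2+O(h)\asymp h/\eps .
$$
In this last paragraph $h$ stands for $h_{j+1}$, which is $\asymp h_j$.
\qed\end{pf}

\paragraph{The other two rows}
The points are now fixed. The next lemma completes $N_k$ to a nonsingular matrix by rows that have a negligible effect on the residual.

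\begin{lem}\label{passive}
There are two rows with $|\varphi_k|+\|b_k\|\le k^{-10}$ for all $k\ge k_0$ which, together with $N_k$, form a nonsingular matrix $B_k$ for every $k\ge k_0$. They can be chosen so that $\det B_{k_0}>0$.
\end{lem}
\begin{pf}
By Lemma~\ref{orbit}(v), every $b_{k_0}$ determines a unique row. It is given by $b_{k+1}=b_k+t_kg_k$ and $\varphi_{k+1}=(1-\lambda_k)\varphi_k+t_k$, where
\begin{equation}\label{forward}
t_k=-\frac{b_k^Ts_{k+1}+\lambda_{k+1}(1-\lambda_k)\varphi_k}{g_k^Ts_{k+1}+\lambda_{k+1}} .
\end{equation}
Since $C_k$ is invertible, there is a unique decomposition, in the coordinates of the current stage,
$$
b_k=N_k^T\alpha_k+(\tilde b_k,0),\qquad\varphi_k=G_k^T\alpha_k+\tilde\varphi_k .
$$
Put $S_k=|\tilde\varphi_k|+\|\tilde b_k\|$. Constant combinations of the first two rows are rows. So we obtain $\alpha_{k+1}-\alpha_k$, $\tilde\varphi_{k+1}$ and $\tilde b_{k+1}$ by applying \eqref{forward} to $(\tilde\varphi_k,(\tilde b_k,0))$ and decomposing the result. By Lemma~\ref{orbit},
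\begin{equation}\label{crude}
\|\alpha_{k+1}-\alpha_k\|+S_{k+1}\le K^{O(1)}S_k .
\end{equation}

Consider a cycle that is not the last of its stage, and let $S$ be the value of $S_k$ at its start. By \eqref{denom}, each step of the reduced recurrence has $t_k=O(\lambda_kS)$. Thus the $z$-part of $t_kg_k$ is $O(hS)$, and $\alpha_{k+1}-\alpha_k=O(h^2S)$.

The vector $b_*=(-2,7)$ satisfies $b_*^T\bar v_i=-1$ for $i=1,2,3$. Put $a=U^T\tilde b-\tilde\varphi b_*$. Up to errors $o(S)$, step $i$ acts by
$$
a\mapsto a-\frac{a^T\bar v_{i+1}}{\bar\gamma_i^T\bar v_{i+1}}\,\bar\gamma_i .
$$
At the start of the cycle, the first equation of \eqref{row} gives $a=(o(S),\xi)$. Hence $S\asymp|\tilde\varphi|+|\xi|$. Up to $o(S)$, the successive values of $a$ are
$$
(0,\xi),\qquad(-\tfrac12\xi,\xi),\qquad(-\tfrac12\xi,\tfrac32\xi),\qquad(0,\tfrac12\xi).
$$
By \eqref{rowsec}, the long step changes $\tilde\varphi$ by $-h(\tilde\varphi+\xi/4)+o(hS)$, and the short steps change it by $o(hS)$. Over the whole cycle,
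$$
\tilde\varphi_+=(1-h)\tilde\varphi-\tfrac14h\xi+o(hS),\qquad\xi_+=\tfrac12\xi+o(S).
$$
Consequently
$$
|\tilde\varphi_+|+h|\xi_+|\le(1-h/2)\big(|\tilde\varphi|+h|\xi|\big).
$$

Apply \eqref{crude} to the remaining six steps of the stage. Within the stage, $S_k$ grows by at most a factor $K^{O(1)}$. Over the whole stage, it is multiplied by at most $K^{O(1)}\exp(-cKh)$, where $Kh\asymp\sqrt Kj^{-3/4}$. Thus $S_k$ and $\alpha_{k+1}-\alpha_k$ decay faster than any power of $k$. Subtracting the combination of the first two rows with coefficients $\lim\alpha_k$ gives a row that decays faster than any power of $k$ and has the same $\tilde b_{k_0}$.

Do this for two independent vectors $\tilde b_{k_0}$. Multiply the resulting rows by small nonzero constants, with signs chosen so that $\det B_{k_0}>0$. Suppose that a combination of the four rows has $b_k=0$ for some $k$. Then $\varphi_k=0$ by \eqref{row}. By \eqref{rowsec} and \eqref{row}, the combination vanishes at all earlier indices, so it is trivial. Hence every $B_k$ is nonsingular.
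\qed\end{pf}

For $k\ge k_0$, let $F_k\in\R^4$ be the vector of values of the four rows. It remains to realize these values by a mapping and to check the line search.

\begin{thm}\label{thm:ex}
Let $n\ge4$, let $\sigma_1,\sigma_2>0$ and $\beta,\rho\in(0,1)$, and assume \eqref{hyp}. Then there are a $C^1$ diffeomorphism $F$ of $\R^n$ and a point $x_0$ with $\|F_0\|=2$ that satisfy A1--A3, and a run with $B_0=F'(x_0)$, such that
$$
\|F_k\|\ge\tfrac12\qquad\text{for all }k .
$$
The run belongs to both the multipoint secant class and the interpolation class, and $m_k\le3$ for all $k$. The volume of the selected steps exceeds a positive constant at all but $O(\ln k)$ of the first $k$ iterations.
\end{thm}
\begin{pf}
It suffices to treat $n=4$. For larger $n$, append coordinates on which $F$ is the identity and $x_0$ is zero.

\emph{Interpolation.} By Lemma~\ref{orbit}(iii), the coordinate systems of the stages converge. From now on, $x$ denotes the limiting coordinates. The coordinates of stage $j$ are $\Lambda_jx$, where $\Lambda_j$ is a rigid motion within $o(\eps_j^2)$ of the identity.

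Let $R_j$ be the value of $\|X\|$ at the start of stage $j$. The points of its cycles have norm $R_j+o(\eps)$. The points $x_{m+1}$ and $x_{m+2}$ have norms $R_j-\eps+o(\eps)$ and $R_j-2\eps+o(\eps)$, and $R_{j+1}=R_j-3\eps+o(\eps)$.

Choose smooth radial cutoffs $\chi_j$ that equal $1$ for $\|x\|-R_j\in[-2.2\eps,0.2\eps]$, vanish for $\|x\|-R_j\notin[-2.4\eps,0.4\eps]$, and have $i$th derivatives $O(\eps^{-i})$ for $i\le2$. Their supports are disjoint. Put $F^0(X,z)=(\Phi(X),z)$ and
$$
F^1=F^0+\sum_j\chi_j\,(F^0\circ\Lambda_j-F^0).
$$
We now correct the discrepancies $F_k-F^1(x_k)$.

Call the endpoints of the three steps of a cycle a \emph{cluster}. The first point of a stage also counts as a cluster. Each cluster has diameter $O(K^{-2})$. Distinct clusters of a stage are at least $ch$ apart. Indeed, by Lemma~\ref{orbit}(ii), they are separated by $ch$ in angle if at most $1/h$ cycles lie between them, and by $ch$ in radius otherwise.

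On a cluster, the discrepancy vanishes in the first two components and is $O(h^2)$ in the last two. Along a short step it changes by $O(h\|s_k\|)$, by \eqref{rowsec} and Lemmas~\ref{orbit}(ii) and \ref{passive}. The two short steps of a cycle are uniformly linearly independent. So the discrepancy is interpolated by an affine map with derivative $O(h)$ and zero first two components. Multiply this map by a cutoff that equals $1$ on the cluster and is supported in a ball of radius $ch/3$.

At $x_{m+1}$ and $x_{m+2}$, the discrepancy is $O(\eps^2)$. Multiply it by a cutoff supported in a ball of radius $\eps/10$. All these balls are disjoint. Add the corrections to $F^1$ and call the result $F^2$. Then $F^2(x_k)=F_k$ for $k\ge k_0$.

We have added two families of smooth terms to $F^0$. In each family the supports are disjoint and the second derivatives are uniformly bounded. The terms of stage $j$ have first derivatives $O(\eps_j)$ and values $O(\eps_j^2)$. Hence $F^2-F^0$ is compactly supported, has a Lipschitz derivative, and has $C^1$ norm $o(1)$. So $F^2\circ(F^0)^{-1}$ differs from the identity by a contraction, and $F^2$ is an orientation-preserving diffeomorphism.

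\emph{The line search for $k\ge k_0$.} Put $p_k=s_k/\lambda_k$, so that $B_kp_k=-F_k$. Each amplification step reduces the residual by $(1+o(1))\eps$, while $\|s_k\|^2=O(\eps^2)$. So it is accepted with $\lambda_k=1$.

At all points of a cycle, $\|F_k\|=\|X_k\|+O(K^{-20})$. Every trial point $x=x_k+tp_k$, $t>0$, of a step in a cycle has $\|x\|\ge R_j-o(\eps)$.

Suppose first that $\|x\|>R_j+0.2\eps$. The difference $\|F^2(x)\|-\|x\|$ is $O(\eps_i^2)$ on the support of $\chi_i$ and zero outside these supports. For $i<j$, that support lies in $\{\|x\|\ge R_j+\eps_i/2\}$. Hence $\|F^2(x)\|\ge R_j+0.1\eps$, and the trial point is rejected.

Suppose now that $\|x\|\le R_j+0.2\eps$. Then the first two components of $F^2(x)$ are $\Phi(X)$ in the coordinates of the stage, so $\|F^2(x)\|\ge\|X\|$. In both cases $\|F^2(x)\|>\rho\|F_k\|$, so the first test in step~2 of Algorithm~1 fails.

It remains to examine the convex function
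$$
\phi(t)=\|X_k+tUv_i\|-(1+\eta_k)\|X_k\|+\sigma_1t^2\|p_k\|^2,\qquad\phi(0)<0 .
$$
For a long step and bounded $t$,
$$
\phi(th)=\psi h^2\big(\sqrt\beta\,t^2-t+o(1)\big).
$$
Hence $\phi(h)\le-ch^2$ and $\phi(h/\beta)\ge ch^2$. For a short step, \eqref{margin} gives $\phi(\lambda_k)\le-cK^{-3}$ and $\phi(\lambda_k/\beta)\ge cK^{-3}$, since the quadratic term is $O(K^{-4})$. By convexity, the lower bounds persist for all larger $t$. These margins dominate $K^{-20}$, so the line search returns exactly $\lambda_k$.

\emph{The initial segment.} Before choosing $j_0$, fix $\vartheta\in(0,\frac12)$ with $\sigma_1\vartheta\le1$. Put $p=p_{k_0}$ and choose numbers
$$
2/\|F_{k_0}\|=a_0>a_1>\dots>a_{k_0-1}=1+\vartheta>a_{k_0}=1 .
$$
Put $t_{k_0}=1$. For $k<k_0$, define backwards
$$
t_k=t_{k+1}\frac{a_k-a_{k+1}}{a_{k+1}},\qquad x_k=x_{k+1}-t_kp,\qquad F_k=a_kF_{k_0}.
$$
Let $B_k$ agree with $B_{k_0}$ on $p^\perp$, and let $B_kp=-F_k/t_k$. Then $\det B_k>0$, $B_ks_k=-F_k$ and $B_{k+1}s_k=y_k$. So these are unit steps with Broyden's update. They satisfy \eqref{ls}, because $t_k\le\min\{\vartheta,a_k-a_{k+1}\}$, $\|p\|=\frac12+o(1)$ and $\|F_{k_0}\|\ge1$.

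For $k<k_0$, we have $\|x_k\|\ge(1+\vartheta^2/4)^{1/2}-o(1)$. Hence the distinct points $F^2(x_k)$, and also the distinct points $F_k$, lie in the connected open set $\mathcal U=\{y:\|y\|>1+\vartheta^2/10\}$.

We use a standard fact about a connected open subset of $\R^4$. Any finite list of distinct points can be mapped to any other such list of the same length by a smooth diffeomorphism that is the identity outside a compact subset. Its derivative at one of the points can be any matrix with positive determinant. This follows by extending an isotopy of small disjoint balls \cite[Chapter~8]{h-76}.

Take such a diffeomorphism $\Psi$ of $\mathcal U$, extended by the identity, so that $F=\Psi\circ F^2$ satisfies $F(x_k)=F_k$ for all $k$ and $F'(x_0)=B_0$. Since $\Psi$ maps $\mathcal U$ onto itself, it changes no decision of the line search for $k\ge k_0$.

The mapping $F$ is a diffeomorphism with a locally Lipschitz Jacobian, and $\|F(x)\|=\|x\|$ outside a compact set. So A1--A3 hold. The selected sets consist of consecutive indices, and $m_{k+1}\le m_k+1$. By Lemma~\ref{orbit}(iv) and \eqref{scales}, they are admissible in both classes, and the volume is small only twice per stage. Finally, $\|F_k\|\ge1-o(1)$ for all $k$.
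\qed\end{pf}

Since $\|F_0\|=2$, Theorem~\ref{thm:ex} includes the tolerances $\eta_k=\|F_0\|/(k+1)^2$ and the other line search parameters used in the experiments of \cite{bk-17}.

\section{Conclusions}
\label{sec:concl}

Under A1--A3, and for updates that are nonsingular without relaxation, the constant safeguard of \cite{bk-17} can be lowered to order $k^{-1/2}$ without losing global or superlinear convergence. For the two classes as a whole, the exponent $1/2$ is optimal in every dimension $n\ge4$. Logarithmically many ill-conditioned updates suffice to prevent convergence, and three is the least number of secant equations for which failure is possible.

Several questions remain. The decay rates in Theorems~\ref{thm:conv}(a) and \ref{thm:ex} differ by a power of $\ln k$, and we do not know the critical rate for $n=3$. The counterexample concerns exact arithmetic, and its matrices become very ill-conditioned. It also uses the freedom to discard secant equations that the safeguard would allow it to keep. Particular rules that retain data more eagerly, such as QN2--QN4 in \cite{bk-17}, may tolerate a faster decay.

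\end{document}
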